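# Rough shapes waste material: a replacement theorem for non-smooth PDEs and two notions of local optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Dirichlet problem for $-\Delta y+\beta(y)=f$ on varying open subsets of $\mathbb R^n$, where $f\in L^p$, $p>n$, and $\beta$ is only monotone and locally Lipschitz. Fix a $C^2$ domain whose boundary flux does not vanish. We prove that every nearby open set can be replaced by a $C^1$-small deformation of this domain, so that the volume saved exceeds any prescribed multiple of the $L^{p/(p-1)}$ distance between the two states. No objective enters this statement. As a consequence, for all Lipschitz objectives with a positive volume cost, $C^1$-local minimizers among shape functions are minimal among all open sets that differ from them only near the boundary. Neither differentiability nor strict minimality is needed. This settles a question left open by Betz. Examples show that the exponents are optimal and that the assumptions on the volume cost and on holes cannot be dropped.

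## 1. Introduction

Given a hold-all domain $D\subset\mathbb R^n$, many design problems consist in minimizing a functional $\mathcal J(\Omega)$ that depends on the solution $y_\Omega$ of

$$-\Delta y+\beta(y)=f\ \text{ in }\Omega,\qquad y\in H_0^1(\Omega).\tag{1.1}$$

The functional variational approach [15] writes $\Omega=\Omega_g:=\{g<0\}$, with $g$ in

$$\mathcal F:=\{g\in C^2(\bar D):\ |\nabla g|+|g|>0\text{ in }D,\ g>0\text{ on }\partial D,\ \{g\le0\}\ne\emptyset\},$$

and studies $j(g):=\mathcal J(\Omega_g)$. Betz [3, Sec. 4.1] calls a shape *locally optimal* if it is minimal among the admissible shapes whose boundaries are close to its own in the Hausdorff distance. It is shown there that the shape functions of such a shape are local minimizers of $j$ in $C^1(\bar D)$, in a restricted sense. Whether local minimizers of $j$ yield locally optimal shapes is left open.

The two neighbourhoods are of very different size. The $C^1$ neighbourhood contains only graphs of small slope. The Hausdorff neighbourhood also contains spikes, slits and fine perforations.

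The *main aim of this paper* is to compare them without reference to an objective. We ask whether such rough features can ever produce a given state with less material than a smooth shape needs. Let $V(\Omega):=\int_\Omega\psi$, and let $\Omega^\star$ be a $C^2$ domain on whose boundary $\psi>0$ and $\nabla y_{\Omega^\star}\neq0$. Our first main result, Theorem 3.6, states the following. For every $K>0$, each open set $\Omega$ sufficiently close to $\Omega^\star$ admits a $C^1$-small deformation $\Omega'$ of $\Omega^\star$ with

$$V(\Omega')+K\|y_\Omega-y_{\Omega'}\|_{L^{p/(p-1)}(D)}+c\,|\Omega\triangle\Omega'|^2\le V(\Omega).\tag{1.2}$$

Thus a single $\Omega'$ is at least as good as $\Omega$ for all objectives of the form "$V$ plus a $K$-Lipschitz function of the state". The volume regularizes here much as a perimeter term would.

Our second main result, Theorem 4.4, answers the question from [3] for these objectives. If $\min_{\partial\Omega^\star}\psi\neq0$, then $C^1$-local minimality is equivalent to minimality among all open sets that differ from $\Omega^\star$ only near its boundary. For shapes without holes, it is also equivalent to local optimality in the sense of [3]. The converse of Betz's theorem can fail if the minimum of $\psi$ is zero or if there is a hole.

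We close with a comparison to earlier work. Results of this type for functions include the theorem of Brezis and Nirenberg [5]. For shapes, positivity of the second variation gives minimality in $C^{2,\alpha}$ or $W^{2,p}$ neighbourhoods [9, 10, 11], and [9] shows that the passage to rough competitors fails in general. That passage has been achieved by selection principles, for functionals with an area term [16, 8, 1] and for the torsion energy [4].

The closest result known to us is due to Allen, Kriventsov and Neumayer [2]. They treat sufficiently *small* state-dependent perturbations of an eigenvalue and torsion energy. The regularity of optimal sets for costs that are affine in the state, with smooth nonnegative data, is studied in [7].

The selection principles above rely on a regularity theory for the functional at hand, and several of them reach competitors that are not Hausdorff close. Our result is local. In return, $K$ is arbitrary, the objective need not be differentiable, $f$ has no sign, and no free boundary regularity theory is used.

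We borrow three ideas. The first is penalization by a distance, as in selection principles. The second is the use of the quotient of adjoint state and state, as in [7]. The third is testing a variational inequality with the solution of a linear problem, in the spirit of [6].

### Outline of the paper

Section 2 collects facts on states and deformations. In Section 3 we prove (1.2). Section 4 contains a necessary sign condition on $\psi$ and the equivalence of the optimality notions. Section 5 gives the counterexamples.

### Notation

Elements of $H_0^1(\Omega)$ are extended by zero. Integrals without a specified domain are taken over $D$, and $\|\cdot\|_q$ is the norm of $L^q(D)$. We write $|A|$ and $1_A$ for the measure and the indicator of $A$, and $t^-:=\max\{-t,0\}$. Finally, $2^*:=2n/(n-2)$, with $2^*=\infty$ if $n=2$.

## 2. Preliminaries

The following is assumed throughout.

**Assumption 2.1.** $D\subset\mathbb R^n$, $n\ge2$, is a bounded domain, $n<p<\infty$, $f\in L^p(D)$ and $\psi\in W^{1,p}(D)$. The function $\beta$ is nondecreasing and locally Lipschitz. We fix $g^\star\in\mathcal F$ such that $\Omega^\star:=\Omega_{g^\star}$ is connected.

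Define $r$ and $s$ by $1/r=1-1/p$ and $1/s=1/2-1/p$. Then $r<n/(n-1)$ and $s<2^*$. Let $\Gamma:=\partial\Omega^\star$, with outer normal $\nu$, and set

$$U_\delta:=\{\operatorname{dist}(\cdot,\Gamma)<\delta\},\qquad \mathcal N_\delta:=\{\Omega\subset D\text{ open}:\ \Omega\triangle\Omega^\star\subset U_\delta\}.$$

We denote by $R_\Omega F\in H_0^1(\Omega)$ the solution of $-\Delta u=F$. Put $y^\star:=y_{\Omega^\star}$ and $F^\star:=f-\beta(y^\star)$, so that $y^\star=R_{\Omega^\star}F^\star\in W^{2,p}(\Omega^\star)$. By the usual truncation argument, $y_\Omega$ and $R_\Omega F$ are bounded in $H_0^1(D)\cap L^\infty(D)$, uniformly in $\Omega$ and in $F$ from a bounded subset of $L^p(D)$.

The first lemma reduces our problem to a linear one.

**Lemma 2.2.**

(i) *For open $\Omega,\Omega'\subset D$ and $F=f-\beta(y_\Omega)$, we have $\|y_{\Omega'}-y_\Omega\|_r\le C\|R_{\Omega'}F-y_\Omega\|_r$, with $C$ independent of the sets.*

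(ii) *If $\Omega_k\in\mathcal N_{\delta_k}$, $\delta_k\to0$, and $F_k\to F^\star$ in $L^p(D)$, then $y_{\Omega_k}$ and $R_{\Omega_k}F_k$ converge to $y^\star$ in $L^q(D)$ for all $q<\infty$.*

*Proof.* (i) Write $\beta(y_\Omega)-\beta(y_{\Omega'})=m(y_\Omega-y_{\Omega'})$ with $0\le m\le C$. The function $\zeta=y_{\Omega'}-R_{\Omega'}F\in H_0^1(\Omega')$ solves $-\Delta\zeta+m\zeta=m(y_\Omega-R_{\Omega'}F)$. The solution operator of this equation is symmetric and bounded on $L^\infty$ by a constant depending only on $D$. It is therefore bounded on $L^1$, and on $L^r$ by interpolation.

(ii) Every weak limit in $H_0^1(D)$ vanishes outside $\Omega^\star$, hence lies in $H_0^1(\Omega^\star)$, and solves the limit equation. It thus equals $y^\star$. Rellich's theorem and the $L^\infty$ bound give the convergence. ∎

Fix $\theta\in C_c^\infty(D;\mathbb R^n)$ with $\theta\cdot\nu\ge1$ on $\Gamma$. For $w$ small in $C^1=C^1(\mathbb R^n)$, define

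$$\Phi_w:=\mathrm{id}+w\theta,\qquad \Omega^w:=\Phi_w(\Omega^\star)=\{g^\star\circ\Phi_w^{-1}<0\}.$$

Pulling back the weak formulation shows that $(w,F)\mapsto R_{\Omega^w}F$ is continuous from $C^1\times L^p$ to $L^2$. By Lemma 2.2(i), $w\mapsto y_{\Omega^w}$ is continuous into $L^r$.

Let $\mathcal E:W^{2,p}(\Omega^\star)\to W^{2,p}(\mathbb R^n)$ be a bounded linear extension operator with supports in a fixed compact subset of $D$. For a number $\lambda>0$, to be fixed in (3.9), we identify $w$ with $\mathcal Ew$ and set

$$\mathcal X:=\{w\in W^{2,p}(\Omega^\star):\Delta w=\lambda w\},\qquad \mathcal K(M,\rho):=\{w\in\mathcal X:\|w\|_{W^{2,p}(\Omega^\star)}\le M,\ \|w\|_{C^1}\le\rho\}.$$

The set $\mathcal K(M,\rho)$ is convex, symmetric and compact in $C^1$. The equation for $w$ makes $\Phi_w$ almost harmonic. For this reason the next constant does not depend on $M$.

**Lemma 2.3.** *There is $C_0$ such that, for each $M$, there is $\rho(M)>0$ with the following property. For $w\in\mathcal K(M,\rho(M))$ and $F\in L^p(D)$, the function $\hat u:=(R_{\Omega^w}F)\circ\Phi_w$ satisfies*

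$$\|\hat u\|_{W^{2,p}(\Omega^\star)}\le C_0\|F\|_p.$$

*For fixed $M$, we have $\hat u\to y^\star$ in $W^{2,p}(\Omega^\star)$ as $\|w\|_{C^1}+\|F-F^\star\|_p\to0$.*

*Proof.* Let $\Phi=\Phi_w$. The pulled-back Laplacian is $A:D^2+d\cdot\nabla$, where

$$A=(D\Phi)^{-1}(D\Phi)^{-T},\qquad d=-(D\Phi)^{-1}(A:D^2\Phi).$$

In $\Omega^\star$ we have

$$A:D^2\Phi=\lambda w\theta+2D\theta\nabla w+w\Delta\theta+(A-I):D^2(w\theta).$$

Hence $\|A-I\|_{L^\infty}+\|d\|_{L^p(\Omega^\star)}\le C(1+M)\|w\|_{C^1}$. As $p>n$, the operator is close in norm to the isomorphism $\Delta:W^{2,p}\cap H_0^1(\Omega^\star)\to L^p(\Omega^\star)$ [12, Thm. 9.15]. This gives the bound. The convergence follows because $F\circ\Phi\to F^\star$ in $L^p$. ∎

We also need Hadamard's formula [14, Ch. 5]. We recall the argument, since $F$ has no derivatives.

**Lemma 2.4.** *Let $w\in\mathcal K(M,\rho(M))$, $\xi\in C^1$, $F,\gamma\in L^p(D)$, $u=R_{\Omega^w}F$ and $v=R_{\Omega^w}\gamma$. Then $t\mapsto u_t:=R_{\Omega^{w+t\xi}}F\in L^2(D)$ is differentiable at $0$, and*

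$$\frac{d}{dt}\Big|_{t=0}\Big(V(\Omega^{w+t\xi})-\int\gamma u_t\Big)=\int_\Gamma G\xi,\qquad G:=\sigma_w\,(\psi-\nabla u\cdot\nabla v)\circ\Phi_w,\tag{2.1}$$

*where $\sigma_w:=\det D\Phi_w\ \theta\cdot(D\Phi_w)^{-T}\nu>0$.*

*Proof.* We have $\Omega^{w+t\xi}=T_t(\Omega^w)$ with $T_t=\mathrm{id}+tW$ and $W=(\xi\theta)\circ\Phi_w^{-1}$. The coefficients of the equation for $u_t\circ T_t$ are differentiable in $L^\infty$. Its right-hand side is $\phi\mapsto\int F\,\phi\circ T_t^{-1}$. This is differentiable in $H^{-1}$, by the bound $\|\phi\circ T_t^{-1}-\phi\|_2\le C|t|\|\nabla\phi\|_2$ and the density of smooth $F$.

So $u_t\circ T_t$ has a derivative $\dot u\in H_0^1(\Omega^w)$, and $u_t$ has the $L^2$ derivative $u'=\dot u-W\cdot\nabla u$. This function vanishes outside $\Omega^w$, belongs to $H^1(\Omega^w)$, and is harmonic there. Green's formula gives

$$\int\gamma u'=\int_{\partial\Omega^w}(\nabla u\cdot\nabla v)\,W\cdot\nu_{\Omega^w}.$$

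The derivative of $V$ is $\int_{\partial\Omega^w}\psi\,W\cdot\nu_{\Omega^w}$. A change of variables yields (2.1). ∎

## 3. The Dirichlet problem on arbitrary open sets

In this section we also require the following.

**Assumption 3.1.** $\psi>0$ and $\nabla y^\star\ne0$ on $\Gamma$.

### 3.1. A lower bound for the volume

Fix $M>0$. For small $\delta>0$, consider

$$w\in\mathcal K(M,\delta),\qquad\|F-F^\star\|_p\le\delta,\qquad\|\gamma\|_p\le M,\qquad\Omega\in\mathcal N_\delta.\tag{3.1}$$

Put $\Omega':=\Omega^w$, $u:=R_{\Omega'}F$, $v:=R_{\Omega'}\gamma$, $y:=R_\Omega F$ and $z:=y-u$. We suppose that

$$\nabla u\cdot\nabla v=\psi\quad\text{on }\partial\Omega'.\tag{3.2}$$

Constants in this subsection depend only on $M$ and the fixed data.

Let $X:=\nabla\big((\mathcal E\hat u)\circ\Phi_w^{-1}\big)$. By Lemma 2.3, this field is bounded in $W^{1,p}$, equals $\nabla u$ in $\Omega'$, and tends uniformly to $\nabla\mathcal Ey^\star$ as $\delta\to0$. Hence, for small $\tau>0$ and $\delta\ll\tau$, we have $|X|\ge c$ in $U_\tau$, and $u$ has a strict sign on the part of $\Omega'$ in each component of $U_\tau$. Set

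$$S^+:=\Omega\setminus\Omega',\quad S^-:=\Omega'\setminus\Omega,\quad S:=S^+\cup S^-,\quad\chi:=1_\Omega-1_{\Omega'},\quad e:=(\nabla y-X)1_\Omega.$$

Then $S\subset U_{\tau/4}$, and

$$\nabla z=e+\chi X\quad\text{a.e.}\tag{3.3}$$

**Lemma 3.2.** *There are functions $a\ge c>0$ and $h$, bounded in $W^{1,p}(D)$ and $L^p(S)$ respectively, such that*

$$V(\Omega)-V(\Omega')=\int\gamma z+\int a|e|^2+\int z\,e\cdot\nabla a+\int_Shz.\tag{3.4}$$

*Proof.* (i) *The weight.* Pull back by $\Phi_w$ and flatten $\Gamma$ by $C^2$ charts. A function $\phi$ vanishing on $\{x_n=0\}$ satisfies

$$\phi(x)/x_n=\int_0^1\partial_n\phi(x',tx_n)\,dt.\tag{3.5}$$

By Minkowski's inequality, $\phi\mapsto\phi/x_n$ is bounded from $W^{k,p}$ to $W^{k-1,p}$ for $k=1,2$. In these coordinates $|u/x_n|\ge c$. Hence $v/u$ is bounded in $W^{1,p}(\Omega'\cap U_\tau)$. On $\partial\Omega'$ we have $\nabla v=(v/u)X$, so $v/u=\psi/|X|^2$ there by (3.2).

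Define $a_0:=v/u$ in $U_\tau\cap\Omega'$ and $a_0:=\psi/|X|^2$ in $U_\tau\setminus\Omega'$. This function is bounded in $W^{1,p}(U_\tau)$, hence uniformly Hölder continuous. After decreasing $\tau$, we have $a_0\ge c$. Put $a:=\omega a_0+1-\omega$, where $\omega\in C_c^\infty(U_\tau;[0,1])$ equals $1$ on $U_{\tau/2}$. Applying (3.5) with $k=1$, we get

$$\psi=a|X|^2\ \text{ on }S^+,\qquad\psi=a|X|^2+mu\ \text{ on }S^-,\qquad\|m\|_{L^p(S^-)}\le C.\tag{3.6}$$

(ii) *The test function.* The function $v-au$ is supported in $\Omega^\star\setminus U_{\tau/2}$, a compact subset of $\Omega$. Also $ay\in H_0^1(\Omega)$, because $p>n$. Therefore $v+az=ay+(v-au)\in H_0^1(\Omega)$, however rough $\Omega$ is. Test the equation for $y$ with $v+az$, test the equation for $u$ with $v$, and subtract:

$$\int\nabla z\cdot\nabla v+\int\nabla y\cdot\nabla(az)=\int Faz.$$

Let $Y:=\nabla v$ in $\Omega'$ and $Y:=aX$ elsewhere. The traces match, so $Y$ is bounded in $W^{1,p}$. By (3.3),

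$$\int\nabla z\cdot\nabla v=-\int z\operatorname{div}Y-\int_{S^+}\big(aX\cdot e+a|X|^2\big).$$

Next we use $\nabla y=e+X1_\Omega$, together with $z=0$ a.e. outside $\Omega\cup S^-$:

$$\int\nabla y\cdot\nabla(az)=\int a|e|^2+\int_{S^+}aX\cdot e+\int z\,e\cdot\nabla a-\int az\operatorname{div}X+\int_{S^-}\big(a|X|^2-zX\cdot\nabla a\big).$$

Adding the two identities gives

$$\int a|X|^2\chi=\int a|e|^2+\int z\,e\cdot\nabla a-\int z\big[\operatorname{div}Y+a(\operatorname{div}X+F)\big]-\int_{S^-}zX\cdot\nabla a.$$

The square bracket is bounded in $L^p$ and equals $-\gamma$ in $\Omega'$, while $z=0$ a.e. outside $\Omega'\cup S^+$. Since $u=-z$ on $S^-$, the claim follows from (3.6). ∎

The next lemma shows that the last two terms of (3.4) are negligible.

**Lemma 3.3.** *Let $N:=\|e\|_2^2+\|z\|_r$. There is $\mu>0$ such that*

$$|S|^2\le CN,\qquad\|z\|_s\|e\|_2+\|z\|_{L^r(S)}\le C\|z\|_r^\mu N.$$

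*Proof.* (i) We first show that

$$\int_S|z|^q\le C\int|z|^q(|e|+|z|)\qquad\forall\,q>0,\tag{3.7}$$

with $C$ independent of $q$. Work in one component of $U_\tau$. After changing the signs of $y,u,X$ if necessary, $u\ge0$ there. Choose a fixed smooth field $Z$, compactly supported in this component, with $Z\cdot X\ge0$, and $Z\cdot X\ge1$ on its intersection with $U_{\tau/2}$. Let

$$\Theta:=\frac{|z|^{q+1}-2(y^-)^{q+1}}{q+1},\qquad\text{so that}\qquad\nabla\Theta=|z|^q\operatorname{sgn}z\,(e+\chi X)+2(y^-)^q(e+X).$$

The coefficient of $X$ equals $|z|^q$ on $S^-$, where $z=-u$, and on $S^+$, where $z=y$. It is nonnegative elsewhere. As $y^-\le|z|$, the identity $\int Z\cdot\nabla\Theta=-\int\Theta\operatorname{div}Z$ yields (3.7).

Put $\Lambda:=\|e\|_2+\|z\|_2$. Letting $q\to0$ gives $|S\cap\{z\ne0\}|\le C\Lambda$. On $S\cap\{z=0\}$ we have $|e|=|X|\ge c$ a.e., by (3.3). Hence $|S|\le C\Lambda$.

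(ii) By (3.3) and (3.7), $\int|z|^q|\nabla z|\le C\|z\|_{2q}^q\Lambda$. The $W^{1,1}$ Sobolev inequality for $|z|^{q+1}$ gives

$$\|z\|_t^{q+1}\le C\|z\|_{2q}^q\Lambda,\qquad t:=\frac{(q+1)n}{n-1}.$$

Choose $t<2^*$ so large that $q\ge1$ and $t\ge\max\{s,2r\}$. Then $r<2q<t$. Interpolate $\|z\|_{2q}$, and afterwards $\|z\|_\ell$, between $\|z\|_r$ and $\|z\|_t$. This yields

$$\|z\|_\ell\le C\|z\|_r^{1-\vartheta(\ell)}\Lambda^{\vartheta(\ell)},\qquad\vartheta(\ell):=\frac{1/r-1/\ell}{1/2+1/n-1/p}<1,\qquad r\le\ell\le t.\tag{3.8}$$

For $\ell=2$, Young's inequality gives $\Lambda\le C(\|e\|_2+\|z\|_r)\le CN^{1/2}$. This proves the first assertion.

By (3.8), and by (3.7) with $q=r$,

$$\|z\|_s\|e\|_2\le C\|z\|_r^{1-\vartheta(s)}\Lambda^{1+\vartheta(s)},\qquad\|z\|_{L^r(S)}\le C\|z\|_{2r}\Lambda^{1/r}\le C\|z\|_r^{1-\vartheta(2r)}\Lambda^{\vartheta(2r)+1/r}.$$

Since $p>n$, we have $\vartheta(2r)<1/r$. Thus both bounds have the form $C\|z\|_r^{m_1}\Lambda^{m_2}$ with $m_2<2$ and $m_1+m_2/2>1$. Such a term is at most $C\|z\|_r^{m_1+m_2/2-1}N$. ∎

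**Proposition 3.4.** *For each $M$ there are $\delta,c>0$ such that (3.1) and (3.2) imply*

$$V(\Omega)-V(\Omega')\ge\int\gamma z-\|z\|_r+c\,|\Omega\triangle\Omega'|^2.$$

*Proof.* Let $c_0\in(0,1]$ be a lower bound for $a$. By Lemma 2.2(ii), $\|z\|_r\to0$ uniformly as $\delta\to0$. By Hölder's inequality and Lemma 3.3, the last two terms in (3.4) are together at most $c_0N/2$ in modulus for small $\delta$. It remains to note that $c_0\|e\|_2^2-c_0N/2=c_0N/2-c_0\|z\|_r$ and $N\ge c|S|^2$. ∎

### 3.2. Construction of the smooth competitor

Given $\Omega$, we look for $\Omega'$ and $\gamma$ that satisfy both (3.2) and $\int\gamma z=K\|z\|_r$. We find them by minimizing over $\mathcal K(M,\rho)$. The difficulty is to show that this constraint produces no multiplier.

Extend $b:=2\psi(\theta\cdot\nu)^2$ from $\Gamma$ to a function in $W^{1,p}(\Omega^\star)$ with positive minimum. Since $H^1(\Omega^\star)$ embeds compactly into $L^s(\Omega^\star)$, we can fix $\lambda$ so large that

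$$\int_\Gamma b\,\zeta\,\partial_\nu\zeta=\int_{\Omega^\star}\big(b|\nabla\zeta|^2+\zeta\nabla b\cdot\nabla\zeta+\lambda b\zeta^2\big)>0\qquad\forall\,\zeta\in\mathcal X\setminus\{0\}.\tag{3.9}$$

Let $\mathcal T:=W^{1-1/p,p}(\Gamma)$. The map $\partial_\nu:\mathcal X\to\mathcal T$ is an isomorphism [13, Sec. 2.4.2]. The space $\mathcal T$ embeds compactly into $C(\Gamma)$, and

$$\|\phi_1\phi_2\|_{\mathcal T}\le C\big(\|\phi_1\|_{C(\Gamma)}\|\phi_2\|_{\mathcal T}+\|\phi_1\|_{\mathcal T}\|\phi_2\|_{C(\Gamma)}\big).\tag{3.10}$$

**Lemma 3.5.** *For each $K$ there is $M\ge K$ with the following property. Let $0<\rho\le\rho(M)$ and $\mathcal K=\mathcal K(M,\rho)$. Suppose that $w_k\in\mathcal K$, $w_k\to0$ in $C^1$, $F_k\to F^\star$ in $L^p$, and $\|\gamma_k\|_p\le K$. If the associated functions $G_k$ from (2.1) satisfy*

$$\int_\Gamma G_k(\xi-w_k)\ge0\qquad\forall\,\xi\in\mathcal K,\tag{3.11}$$

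*then $G_k=0$ for all large $k$.*

*Proof.* Here $o(1)$ denotes convergence to zero in $\mathcal T$, with $M$ fixed. Write $\Phi_k=\Phi_{w_k}$ and $D\Phi_k=I+\theta\otimes\nabla w_k+w_kD\theta$. The last term is $o(1)$. The middle term is bounded in $\mathcal T$ and tends to zero uniformly. By (3.10), products of two or more of its entries are $o(1)$. Consequently,

$$\det D\Phi_k=1+\theta\cdot\nabla w_k+o(1),\qquad(D\Phi_k)^{-T}\nu=\nu-(\theta\cdot\nu)\nabla w_k+o(1),\qquad\sigma_{w_k}=\theta\cdot\nu+o(1).$$

Let $\hat u_k,\hat v_k$ be the pulled-back solutions and $P_k:=\partial_\nu\hat u_k\,\partial_\nu\hat v_k$. On $\Gamma$ we have $(\nabla u_k\cdot\nabla v_k)\circ\Phi_k=P_k|(D\Phi_k)^{-T}\nu|^2$. Hence

$$G_k=H_k+2P_k(\theta\cdot\nu)^2\partial_\nu w_k+o(1),\qquad H_k:=(\theta\cdot\nu)(\psi\circ\Phi_k-P_k).$$

By Lemma 2.3, $\|H_k\|_{\mathcal T}\le C_1(1+K)$ for large $k$, where $C_1$ *does not depend on $M$*. Choose $M\ge K$ such that, for $\xi\in\mathcal X$,

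$$\|\partial_\nu\xi\|_{\mathcal T}\le C_2(1+K)+1\quad\Longrightarrow\quad\|\xi\|_{W^{2,p}(\Omega^\star)}\le M.$$

Here $C_2$ is $C_1$ times the norm of multiplication by $1/b$ on $\mathcal T$.

The sequence $G_k$ is bounded in $\mathcal T$. By (3.11) and the symmetry of $\mathcal K$, each of its uniform limits is orthogonal to $\mathcal K$, hence to $\mathcal X$. The traces of $\mathcal X$ are dense in $C(\Gamma)$, so $G_k\to0$ uniformly and weakly in $\mathcal T$. It follows that $P_k\to\psi$ uniformly, and (3.10) gives

$$G_k=H_k+b\,\partial_\nu w_k+o(1).$$

Let $\zeta_k\in\mathcal X$ solve $b\,\partial_\nu\zeta_k=G_k$, and put $\xi_k:=w_k-\zeta_k$. Then $\partial_\nu\xi_k=-H_k/b+o(1)$, so $\|\xi_k\|_{W^{2,p}(\Omega^\star)}\le M$ for large $k$. Moreover, $\zeta_k\rightharpoonup0$ in $W^{2,p}$, so $\xi_k\to0$ in $C^1$. Thus $\xi_k\in\mathcal K$ for large $k$.

Testing (3.11) with $\xi_k$ gives $\int_\Gamma b\,\zeta_k\partial_\nu\zeta_k\le0$. By (3.9), $\zeta_k=0$, and hence $G_k=0$. ∎

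We can now state the first main result.

**Theorem 3.6 (Replacement).** *Let Assumptions 2.1 and 3.1 hold. For every $K>0$ there are $M,c>0$ with the following property. For each $\varepsilon>0$ there is $\delta>0$ such that every $\Omega\in\mathcal N_\delta$ admits $w\in\mathcal K(M,\varepsilon)$ with*

$$V(\Omega^w)+K\|y_\Omega-y_{\Omega^w}\|_r+c\,|\Omega\triangle\Omega^w|^2\le V(\Omega).$$

*Proof.* By Lemma 2.2(i), it suffices to prove the inequality for all large $K$ with the middle term replaced by $(K-1)\|y_\Omega-R_{\Omega^w}F\|_r$, where $F=f-\beta(y_\Omega)$.

The function $\psi/\partial_\nu y^\star$ belongs to $\mathcal T$. By the trace theorem [13, Thm. 1.5.1.2], it is the normal derivative of some $v^\star\in W^{2,p}\cap H_0^1(\Omega^\star)$. Apply Proposition 3.4 with $w=0$, $F=F^\star$ and $\gamma=-1_{\Omega^\star}\Delta v^\star$. We obtain $\delta_0,c_1>0$ such that, for all large $K$,

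$$V(\Omega)+K\|R_\Omega F^\star-y^\star\|_r\ge V(\Omega^\star)+c_1|\Omega\triangle\Omega^\star|^2\qquad\forall\,\Omega\in\mathcal N_{\delta_0}.\tag{3.12}$$

Fix such a $K$ and take $M$ from Lemma 3.5. Choose $\rho\le\rho(M)$ so small that $\Omega^w\in\mathcal N_{\delta_0}$ for all $w\in\mathcal K:=\mathcal K(M,\rho)$. Since $\theta$ is transversal to $\Gamma$, we may also arrange that $\Omega^w=\Omega^\star$ forces $w=0$ on $\Gamma$, and hence $w=0$.

Let $\Omega_k\in\mathcal N_{\delta_k}$, $\delta_k\to0$, be an arbitrary sequence. Put $y_k=y_{\Omega_k}$ and $F_k=f-\beta(y_k)$. Then $y_k=R_{\Omega_k}F_k$ and $F_k\to F^\star$ in $L^p$. By compactness, there is a minimizer $w_k$ of

$$I_k(w):=V(\Omega^w)+K\|y_k-R_{\Omega^w}F_k\|_r,\qquad w\in\mathcal K.$$

It is enough to show that $w_k\to0$ in $C^1$ and that $w_k$ satisfies the desired inequality for large $k$.

Let $w$ be an accumulation point of $(w_k)$. Passing to the limit in $I_k(w_k)\le I_k(0)$ and using (3.12), we get $|\Omega^w\triangle\Omega^\star|=0$. Both sets are of class $C^1$, so they coincide and $w=0$. Thus $w_k\to0$.

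Put $z_k:=y_k-R_{\Omega^{w_k}}F_k$. Suppose first that $z_k=0$. Then $|\Omega^{w_k}\setminus\Omega_k|=0$, because $R_{\Omega^{w_k}}F_k$ has no zeros in $\Omega^{w_k}$ near $\Gamma$. As $\psi\ge c$ near $\Gamma$, the inequality follows.

For the remaining $k$, set

$$\gamma_k:=K\,\frac{|z_k|^{r-1}\operatorname{sgn}z_k}{\|z_k\|_r^{r-1}},\qquad\text{so that}\qquad\|\gamma_k\|_p=K,\quad\int\gamma_kz_k=K\|z_k\|_r.$$

This is the derivative of $K\|\cdot\|_r$ at $z_k$. By Lemma 2.4 and the convexity of $\mathcal K$, minimality implies (3.11). Lemma 3.5 gives $G_k=0$ for large $k$, which is (3.2). Proposition 3.4 now yields

$$V(\Omega_k)-V(\Omega^{w_k})\ge(K-1)\|z_k\|_r+c\,|\Omega_k\triangle\Omega^{w_k}|^2.\qquad∎$$

## 4. Equivalence of the notions of local optimality

We no longer impose Assumption 3.1. Instead, we consider the following objectives.

**Assumption 4.1.** On some $\mathcal N_{\delta_0}$ we have $\mathcal J=V+\mathcal G$, where

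$$|\mathcal G(\Omega_1)-\mathcal G(\Omega_2)|\le L\|y_{\Omega_1}-y_{\Omega_2}\|_r.\tag{4.1}$$

### 4.1. A necessary sign condition

Suppose $g^\star$ is a local minimizer of $j$. Let $w$ be smooth and such that $g^\star\circ\Phi_w^{-1}$ lies in the neighbourhood of minimality. By (4.1) and Lemma 2.2(i),

$$V(\Omega^w)-V(\Omega^\star)+C\|R_{\Omega^w}F^\star-y^\star\|_r\ge0.\tag{4.2}$$

**Lemma 4.2.** *If $g^\star$ is a local minimizer of $j$ in $C^{1,\alpha}(\bar D)$ for some $\alpha\in[0,1]$, then $|\psi|\le C|\nabla y^\star|$ on $\Gamma$.*

*Proof.* Take $w=t\xi$ with $\xi$ smooth. By (2.1) and duality, the derivative of $t\mapsto R_{\Omega^{t\xi}}F^\star$ at $0$ has $L^r$ norm at most $C\int_\Gamma|\nabla y^\star||\xi|$. Dividing (4.2) by $|t|$ and letting $t\to\pm0$, we get

$$\Big|\int_\Gamma\psi\,\xi\,\theta\cdot\nu\Big|\le C\int_\Gamma|\nabla y^\star||\xi|.$$

Now let $\xi$ concentrate at a point. ∎

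**Proposition 4.3.** *If $g^\star$ is a local minimizer of $j$ in $C^1(\bar D)$, then $\psi\ge0$ on $\Gamma$.*

*Proof.* Suppose that $0\in\Gamma$ and $\psi(0)<0$. By Lemma 4.2, $\nabla y^\star(0)\ne0$. We construct a perturbation at scale $h$ that adds a volume of order $h^n$ and changes the state by only $o(h^n)$.

(i) *The competitor.* Take $\phi_1,\phi_2\in C_c^\infty(B_{1/2})$, nonnegative, with disjoint supports, and each not identically zero on the tangent plane of $\Gamma$ at $0$. Put

$$w(x):=\eta h\,(\cos t\ \phi_1+\sin t\ \phi_2)(x/h),\qquad t\in[0,\pi].$$

We fix $\eta>0$ so small that (4.2) holds for all small $h$. The quantity

$$\int F^\star R_\Omega F^\star=\max_{\phi\in H_0^1(\Omega)}\int\big(2F^\star\phi-|\nabla\phi|^2\big)$$

increases with $\Omega$. Moreover, $\Omega^w\supset\Omega^\star$ for $t=0$ and $\Omega^w\subset\Omega^\star$ for $t=\pi$. By continuity, we can choose $t=t(h)$ such that $\Omega:=\Omega^w$, $u:=R_\Omega F^\star$ and $z:=u-y^\star$ satisfy

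$$\int F^\star z=0.\tag{4.3}$$

(ii) *The state changes by $o(h^n)$.* Let $\tilde u:=\mathcal Ey^\star$, and let $\omega\in C_c^\infty(B_{2h})$ be a standard cutoff equal to $1$ on $B_h$. The function $\zeta:=u-(1-\omega)\tilde u\in H_0^1(\Omega)$ solves

$$-\Delta\zeta=(F^\star+\Delta\tilde u)-\Delta(\omega\tilde u)\quad\text{in }\Omega.$$

The first term on the right vanishes in $\Omega\setminus B_h$ and has $L^2(\Omega)$ norm $O(h^{n/2-1})$. Further, $\|\nabla(\omega\tilde u)\|_2\le Ch^{n/2}$. As $\zeta$ vanishes on a fixed portion of $B_{2h}$, we have $\|\zeta\|_{L^2(B_{2h})}\le Ch\|\nabla\zeta\|_2$. Testing with $\zeta$ therefore gives $\|\nabla\zeta\|_2\le Ch^{n/2}$. Since $|\tilde u|\le Ch$ on $B_{2h}$, it follows that

$$\|z\|_{L^r(B_{2h})}\le Ch^{1+n/r}=o(h^n).$$

Now let $\|\gamma\|_p\le1$, and write $R_{\Omega^\star}\gamma=\kappa y^\star+v_1$ with $|\kappa|\le C$ and $\nabla v_1(0)=0$. Morrey's inequality gives $|v_1|+h|\nabla v_1|\le Ch^{2-n/p}$ on $\Omega^\star\cap B_{2h}$. Hence $\|\Delta(\omega v_1)\|_{L^p(\Omega^\star)}\le C$.

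Outside $\bar B_{h/2}$, the function $z$ is harmonic in $\Omega^\star$ and vanishes on $\Gamma$. So $\int_{\Omega^\star}z\,\Delta((1-\omega)v_1)=0$, and therefore

$$\int_{\Omega^\star}(\gamma-\kappa F^\star)z=-\int_{\Omega^\star}z\,\Delta(\omega v_1)=o(h^n),$$

uniformly in $\gamma$. Outside $\Omega^\star$, $z$ is supported in $B_h$. With (4.3) and duality, we obtain $\|z\|_r=o(h^n)$.

(iii) *The volume grows.* By (4.3), $\int F^\star u=\int_{\Omega^\star}|\nabla\tilde u|^2$. Expanding the square gives

$$\int_\Omega|\nabla(u-\tilde u)|^2=\int(1_\Omega-1_{\Omega^\star})|\nabla\tilde u|^2+2\int_{\Omega\setminus\Omega^\star}z(F^\star+\Delta\tilde u)=|\nabla y^\star(0)|^2\big(|\Omega|-|\Omega^\star|\big)+o(h^n).$$

At $\Phi_w(x)$, with $x\in\Gamma\cap B_h$, the trace of $u-\tilde u$ equals $-w(x)\,\theta(0)\cdot\nabla y^\star(0)+o(h)$. Its squared distance from the constants in $L^2(\partial\Omega\cap B_{h/2})$ is thus at least $ch^{n+1}$, uniformly in $t$. The sets $h^{-1}(\Omega\cap B_h)$ are uniformly Lipschitz. The trace and Poincaré inequalities then show that the left-hand side above is at least $ch^n$.

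Hence $|\Omega|-|\Omega^\star|\ge ch^n$. As $\psi(0)<0$, we get $V(\Omega)-V(\Omega^\star)\le-ch^n$ for small $h$. Together with (ii), this contradicts (4.2). ∎

### 4.2. Local optimality

As in [3], fix a nonempty subdomain $E\subset\subset\Omega^\star$. We compare three properties:

* **(a)** $g^\star$ is a local minimizer of $j$ on $\mathcal F$ in the norm of $C^1(\bar D)$.
* **(b)** $\Omega^\star$ minimizes $\mathcal J$ on $\mathcal N_\delta$ for some $\delta>0$.
* **(c)** For some $R>0$, $\Omega^\star$ minimizes $\mathcal J$ among all $C^2$ domains $E\subset\subset\Omega\subset\subset D$ whose boundaries have Hausdorff distance at most $R$ from $\Gamma$.

Property (c) is local optimality in the sense of [3]. By a *hole* we mean a component of $\mathbb R^n\setminus\overline{\Omega^\star}$ that is contained in $D$.

**Theorem 4.4.** *Let Assumptions 2.1 and 4.1 hold, and suppose that $\min_\Gamma\psi\ne0$.*

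(i) *Properties (a) and (b) are equivalent, and they imply $\psi>0$ on $\Gamma$. If $\Omega^\star$ has no holes, they are also equivalent to (c).*

(ii) *Let $\psi>0$ on $\Gamma$, $0\le\alpha<1-n/p$ and $\kappa\ge0$. Suppose that*

$$j(g)\ge j(g^\star)+\kappa|\Omega_g\triangle\Omega^\star|^2$$

*for all $g\in\mathcal F$ close to $g^\star$ in $C^{1,\alpha}(\bar D)$. Then there are $c,\delta>0$ such that*

$$\mathcal J(\Omega)\ge\mathcal J(\Omega^\star)+\tfrac12\min\{\kappa,c\}\,|\Omega\triangle\Omega^\star|^2\qquad\forall\,\Omega\in\mathcal N_\delta.$$

*Proof.* We begin with (ii). By Lemma 4.2, Assumption 3.1 holds. Theorem 3.6 with $K=L$ gives, for each $\Omega\in\mathcal N_\delta$, some $w\in\mathcal K(M,\varepsilon)$ with

$$\mathcal J(\Omega)\ge\mathcal J(\Omega^w)+c\,|\Omega\triangle\Omega^w|^2.$$

Let $w_i\to w$ in $W^{2,p}(\mathbb R^n)$ be mollifications, and put $g_i:=g^\star\circ\Phi_{w_i}^{-1}\in\mathcal F$. The differences $g_i-g^\star$ are supported in $\operatorname{supp}\theta$, bounded in $W^{2,p}$ in terms of $M$, and uniformly $O(\varepsilon)$. By compact embedding, they are small in $C^{1,\alpha}$ when $\varepsilon$ is small. Applying the hypothesis to $g_i$ and letting $i\to\infty$, we get

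$$\mathcal J(\Omega^w)\ge\mathcal J(\Omega^\star)+\kappa|\Omega^w\triangle\Omega^\star|^2.$$

The triangle inequality proves (ii).

We turn to (i). If (a) holds, Proposition 4.3 and $\min_\Gamma\psi\neq0$ give $\psi>0$ on $\Gamma$. Then (ii) with $\alpha=\kappa=0$ gives (b).

Conversely, if $g$ is $C^1$-close to $g^\star$, then $\partial\Omega_g$ is a small graph over $\Gamma$. So $\Omega_g$ is a competitor in both (b) and (c), and each of these implies (a).

Finally, assume (b), and suppose there are no holes. Take $R<\delta$ with $\delta$ small, and let $\Omega$ be a competitor in (c). Each component of $\mathbb R^n\setminus U_\delta$ misses $\partial\Omega$, so it lies either inside or outside $\Omega$. The component $\Omega^\star\setminus U_\delta$ contains $E$, and all others meet $\mathbb R^n\setminus D$. Hence $\Omega\in\mathcal N_\delta$, and (c) follows. ∎

### 4.3. Distributed and pointwise observation

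Let $J$ be locally Lipschitz, $\psi_0\in W^{1,p}(D)$, $y_d\in H^2(E)$, $x_k\in\bar E$ and $d_k,c_1,c_2\in\mathbb R$. The following objective combines those of [3, Sec. 5]:

$$\mathcal J(\Omega)=\int_\Omega\big(J(y_\Omega)+\psi_0\big)+c_1\|y_\Omega-y_d\|_{H^2(E)}^2+c_2\sum_{k=1}^m\big(y_\Omega(x_k)-d_k\big)^2.$$

It satisfies Assumption 4.1 with $\psi=\psi_0+J(0)$. Indeed, $y\mapsto\int_D(J(y)-J(0))$ is Lipschitz in $L^1$ on the set of states. Moreover, the difference $z$ of two states solves $\Delta z=\varkappa z$ near $\bar E$, with $\varkappa$ uniformly bounded. Interior estimates therefore bound its $W^{2,p}$ norm near $\bar E$ by $C\|z\|_r$.

Theorem 4.4 thus applies whenever $\min_\Gamma(\psi_0+J(0))\ne0$. Pure observation objectives without a volume cost belong to the excluded case.

## 5. Sharpness of the assumptions

In all examples, $\beta=0$. In the first two, $D=B_2$, $\Omega^\star=B_1$ and $g^\star=(|x|^2-1)/2$.

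**Example 5.1 (The exponents).** Let $n\le q<\infty$, $q'=q/(q-1)$ and $\alpha=1-n/q$. We construct an objective with $\psi=1$ on $\Gamma$ that satisfies (4.1) in the $L^{q'}$ norm. For this objective, $g^\star$ is a $C^{1,\alpha}$-local minimizer, but (b) and (c) fail.

For $q=p$, this shows that the bound $\alpha<1-n/p$ in Theorem 4.4 is optimal. In particular, $C^2$-local minimality is not enough. For $q=n$, it shows that $r$ cannot be replaced by $n/(n-1)$ in Theorems 3.6 and 4.4.

Take $f=n$ and $\psi=|x|^2$. Integration by parts gives

$$\mathcal J_0(\Omega):=V(\Omega)-n\int y_\Omega=\int_\Omega|\nabla y_\Omega+x|^2\ge0=\mathcal J_0(B_1).$$

Let $\mathcal S:=\{y_{\Omega_g}:g\in\mathcal F,\ \|g-g^\star\|_{C^{1,\alpha}}\le\varepsilon\}$ and

$$\mathcal J(\Omega):=\mathcal J_0(\Omega)-K\operatorname{dist}_{L^{q'}}(y_\Omega,\mathcal S).$$

By construction, $g^\star$ is a $C^{1,\alpha}$-local minimizer. Put

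$$x_h:=(1+2h)e_1,\quad H(x):=h^n\frac{(x-x_h)_1}{|x-x_h|^n},\quad t:=Ah^\alpha,\quad\Omega_h:=\{x\in B_{1+h}:g^\star<tH\}.$$

For small $t$ and $h$, the set $\Omega_h$ is a smooth domain between $B_{1-h/2}$ and $B_{1+h/2}$. Since $H$ is harmonic, its state is $y_h=tH-g^\star$. Hence $\mathcal J_0(\Omega_h)\le Ct^2h^n$. We claim that, for suitable $A,\varepsilon$ and all small $h$,

$$\operatorname{dist}_{L^{q'}}(y_h,\mathcal S)\ge\varepsilon\,t\,h^{n+\alpha}=\varepsilon A^{-1}t^2h^n.\tag{5.1}$$

Then $\mathcal J(\Omega_h)<0$ for a large fixed $K$ and all small $h$, as desired.

Let $\alpha>0$. For small $\varepsilon$, the elements $y=y_{\Omega_g}$ of $\mathcal S$ are uniformly bounded in $C^{1,\alpha}(\overline{\Omega_g})$ [12, Thm. 8.33]. Suppose that $\|y-y_h\|_{q'}<\varepsilon th^{n+\alpha}$, and let $B:=B_h((1-2h)e_1)$. Both functions are uniformly Lipschitz, so $|y-y_h|=o(h)$ on $B$. As $y_h\ge h/2$ there, $B\subset\Omega_g$.

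Therefore $y+g^\star$ is within $Ch^{1+\alpha}=Cth/A$ of an affine function on $B$. By scaling, the $L^{q'}(B)$ distance of $tH$ from the affine functions is $c_1th^{n+\alpha}$, with $c_1>0$. So $c_1\le\varepsilon+C/A$, which is false for small $\varepsilon$ and large $A$.

Let $\alpha=0$, and fix a small $A$. If (5.1) fails for every $\varepsilon$, there are $h_k\to0$ and $g_k\to g^\star$ in $C^1$ with $\|y_{h_k}-y_{\Omega_{g_k}}\|_{q'}=o(h_k^n)$. Rescale about $e_1$ by $h_k$ and divide the states by $h_k$. Both then converge in $L^1_{\rm loc}$ to the same continuous function $Y\ge0$, whose positivity set is

$$\{x:\ x_1<1,\ x_1<A(x_1-2)|x-2e_1|^{-n}\}.$$

A subsequence of the rescaled $\Omega_{g_k}$ converges locally to $\{x_1<\ell\}$, for some $\ell\in[-\infty,\infty]$. The function $Y$ is harmonic in this set and vanishes outside it. By the strong maximum principle, $\{Y>0\}=\{x_1<\ell\}$. This is impossible, because the boundary of $\{Y>0\}$ is nonempty and not flat.

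**Example 5.2 (Vanishing volume cost).** Let $y^\star=\max\{1-|x|^2,0\}^{n+2}$, $f=-\Delta y^\star$, $\psi=g^\star$ and $\mathcal J(\Omega)=\int_\Omega(y_\Omega+\psi)$. For a $C^2$ set $\Omega$, the function $H:=y^\star-y_\Omega$ is harmonic in $\Omega$ and equals $y^\star$ outside. Moreover,

$$\mathcal J(\Omega)-\mathcal J(B_1)=\int_{\Omega\triangle B_1}|\psi|-\int H.$$

Let $g$ be $C^1$-close to $g^\star$, and let $x$ be a point of $D\setminus\Omega_g$ of least norm, $|x|=1-t$. If $t\le0$, then $H=0$. Otherwise $0\le H\le(2t)^{n+2}$.

Since $\nabla g$ is close to $\nabla g^\star$, the ball of radius $t/4$ about $x+tx/(2|x|)$ lies in $B_1\setminus\Omega_g$. On this ball $|\psi|\ge t/8$. Hence $j(g)-j(g^\star)\ge ct^{n+1}-Ct^{n+2}\ge0$, and (a) holds.

Now remove $\overline{B_\varepsilon(x_0)}$ from $B_1$, where $x_0\in B_1$ is arbitrarily close to $\Gamma$. Comparison with a radial harmonic function gives $\int H\ge c\,\varepsilon^{n-2}$ if $n\ge3$, and $\int H\ge c/|\log\varepsilon|$ if $n=2$. The other integral is $O(\varepsilon^n)$. So (b) and (c) fail.

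**Example 5.3 (Holes).** Let $D=B_3$ and $\Omega^\star=B_2\setminus\bar B_1$. Let $u$ be the radial solution of $-\Delta u=1$ in $\mathbb R^n\setminus\{0\}$ that vanishes on $\Gamma$. Choose a smooth $\psi>0$ equal to $|\nabla u|^2$ near $\Gamma$. Let $f=1+t\phi$, with $0\le\phi\in C_c^\infty(B_{1/2})$ and $\phi\not\equiv0$.

Consider $\mathcal J(\Omega)=\int_\Omega(\psi-y_\Omega)$. For $\Omega\in\mathcal N_\delta$ and small $\delta$,

$$\mathcal J(\Omega)-\mathcal J(\Omega^\star)=\int_\Omega|\nabla y_\Omega-\nabla u|^2\ge0.$$

Thus (a) and (b) hold for every $t$. Fix $t$ so large that $\mathcal J(B_2)<\mathcal J(\Omega^\star)$.

Given $R>0$, take a finite $R/2$-dense subset of $\partial B_1$, and remove from $B_2$ the closed balls of radius $\varepsilon$ about its points. For small $\varepsilon$, the resulting domain is a competitor in (c). Since points have zero capacity, its cost tends to $\mathcal J(B_2)$ as $\varepsilon\to0$. Hence (c) fails: closeness of the boundaries does not prevent a hole from being filled.
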